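# Online Bandit Learning with Friction: Infinitely Many Rates of Policy Regret between $\sqrt T$ and $T^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive adversary with bounded memory can charge a bandit player for patterns in its recent actions. Mini-batching guarantees a policy regret of $O(T^{2/3})$ against any such charge. This exponent is optimal for switching costs, while with no charge the optimal exponent is $1/2$. We show that infinitely many other exponents occur. For every integer $r\ge1$ we construct a fixed, known, bounded-memory cost under which the two-armed bandit has minimax policy regret $\widetilde\Theta(T^{(4r-1)/(6r-1)})$. The exponents are $3/5,\ 7/11,\ 11/17,\dots$, and they converge to $2/3$. We also determine exactly which bounded-memory costs allow $\widetilde O(\sqrt T)$ policy regret, for any number of arms. Every other cost forces $\widetilde\Omega(T^{3/5})$, so no exponent lies strictly between $1/2$ and $3/5$.

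## 1. Introduction

In the $k$-armed bandit problem, a player picks an arm $X_t\in[k]$ on each of $T$ rounds and sees only its own loss. Against an adaptive adversary, this loss is a function $f_t(X_1,\dots,X_t)$ of the whole history. Arora, Dekel & Tewari (2012) proposed to evaluate the player by its *policy regret*,
$$
\mathbb E\sum_{t=1}^T f_t(X_1,\dots,X_t)-\min_{y\in[k]}\sum_{t=1}^T f_t(y,\dots,y).
$$
They showed that mini-batching achieves $O(T^{2/3})$ when $f_t$ depends only on the last $m+1$ actions. They asked how tight this is, and whether algorithms designed for policy regret can do better.

Their motivating example of bounded memory is the friction caused by changing actions. We study this example in general form. A *friction* is a function $c:[k]^{m+1}\to[0,1]$ that vanishes on constant words, where $k\ge2$ and $m\ge1$. It is known to the player and does not depend on $t$ or $T$. The adversary fixes $\ell_1,\dots,\ell_T:[k]\to[0,1]$ in advance, and
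$$
f_t(x_1,\dots,x_t)=\ell_t(x_t)+c(x_{t-m},\dots,x_t),
$$
with no friction on the first $m$ rounds. Switching fees, minimum stays and rotation rules are all frictions. We write $V_T(c)$ for the minimax policy regret.

Every friction satisfies $\Omega(\sqrt T)\le V_T(c)\le O(T^{2/3})$. The zero friction attains the first exponent and switching costs attain the second. These two are also the only exponents in $(0,1)$ for finite partial monitoring and for feedback graphs, so one might expect a dichotomy here.

We prove that the dichotomy fails, and we locate where it starts to fail.

* For every $r\ge1$ and $k\ge2$, some friction has $V_T(c)=\widetilde\Theta\big(T^{(4r-1)/(6r-1)}\big)$ (Corollary 1).
* Every friction has either $V_T(c)=\widetilde\Theta(\sqrt T)$ or $V_T(c)=\widetilde\Omega(T^{3/5})$. A finite linear-algebraic test decides which (Theorem 3).

Here is an informal account of the new exponents. Suppose the player can compare two arms for free on even rounds, or on odd rounds, but pays to change parity. The adversary hides a gap $\Delta$ between the arms by adding $(-1)^t\alpha_t$ to it, where $\alpha_t$ is a bounded random process. The faster $\alpha_t$ moves, the less a change of parity reveals: if $\alpha_t$ reverts to zero at rate $\lambda$, one change is worth about $\lambda^{-1/2}$ samples.

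However, reversion is predictable, so the player can profit from it. In our $r$-th example the profit is about $\lambda^r$ per round, which restricts the adversary to $\lambda^r\approx\Delta$. A player with regret $\Delta T$ can afford $\Delta T$ changes of parity and needs $\Delta^{-2}$ samples. Solving $\Delta T\lambda^{-1/2}=\Delta^{-2}$ gives $\Delta T=T^{(4r-1)/(6r-1)}$.

### 1.1. Related Work

Losses with memory go back to Merhav et al. (2002). Cesa-Bianchi, Dekel & Shamir (2013) used a random walk to hide the gap between arms. Dekel et al. (2014a) replaced it with a multi-scale walk and proved the $\widetilde\Omega(T^{2/3})$ bound for switching costs. Our lower bound builds on their idea. Their noise is common to all arms and cannot be exploited. Ours must also act on the difference between arms, and the new exponents come from limiting its exploitation.

Gan (2026) found the exact rate $(T/\log T)^{2/3}$ for switching costs. That algorithm uses detours whose gain cancels the variance caused by batching, and the paid detours in our algorithms follow the same principle. To obtain a polynomial improvement we add a second source of gain, which costs no friction.

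Finite partial monitoring was classified by Bartók et al. (2014), feedback graphs by Alon et al. (2015), and feedback graphs with switching costs by Cesa-Bianchi et al. (2026). Dekel et al. (2014b) found both easy and hard composite losses. None of these works has an exponent in $(1/2,2/3)$. Lattimore (2022) obtains intermediate exponents in partial monitoring by allowing infinitely many outcomes or by using Rustichini's notion of regret. We keep ordinary bandit feedback and the best-arm benchmark.

Our examples are adapted from codes with higher-order spectral nulls (Immink & Beenker, 1987). The potential in our lower bound is a discounted version of the coboundary description of spectral nulls (Marcus & Siegel, 1987).

## 2. Policy Regret under Friction

Throughout, $T$ is sufficiently large. The letter $C$ denotes positive constants that depend only on $c$ and $r$ and may change from line to line. Integrals are over the unit circle $|\zeta|=1$, with its uniform probability measure.

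Fix two arms and call them $+1$ and $-1$. A sequence over these arms is *free* if $c$ vanishes on each of its windows of length $m+1$. Let $G$ be the graph on $\{\pm1\}^m$ with an edge labelled $x_m$ from $(x_0,\dots,x_{m-1})$ to $(x_1,\dots,x_m)$ whenever $c(x_0,\dots,x_m)=0$. Let $P$ be the least common multiple of the lengths of its simple cycles.

We attach a clock to $G$. Each edge $q\to q'$ gives edges $(q,t)\to(q',t+1)$, traversed at time $t$, where times are taken modulo $P$.

* A *lane* is a strongly connected component of the clocked graph that contains an edge. Each of its vertices lies on a closed walk of length exactly $P$, obtained by repeating a simple cycle of $G$.
* A time $t\in\mathbb Z$ is *mixed* for a lane if the lane has edges with both labels at time $t$.
* A *move* is the difference $u_t=x_t-x'_t$ between the labels of two finite walks in a lane that have the same endpoints and occupy the same time interval. We set $u_t=0$ outside that interval.
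* The *profile* of a periodic free sequence is the average of its shifts by multiples of $P$.

We identify $P$-periodic sequences with vectors in $\mathbb R^P$. Let $W$ be the span of all profiles, and for $r\ge1$ let
$$
N_r=\Big\{n\in W^\perp:\ \sum_t t^i\,n(t)\,u_t=0\ \text{ for every move } u \text{ and every } 0\le i<r\Big\}.
$$
The pair of arms is *$r$-masked* if, for every lane, some $n\in N_r$ equals $1$ at all mixed times of that lane.

We begin with the negative result.

**Theorem 1.** *If some pair of arms is $r$-masked, then $V_T(c)\ge T^{(4r-1)/(6r-1)}/(C\log^3T)$.*

*Proof.* We use random losses, so we may assume that the player is deterministic.

**The adversary.** Set
$$
\Delta=\frac{T^{-2r/(6r-1)}}{\log^3T},\qquad \lambda=\Delta^{1/r},\qquad \sigma=\frac1{\log^2T},\qquad J=\lceil\log_2T\rceil .
$$
For $0\le j\le J$, let $\lambda_j=2^{-j}\lambda$ and $\rho_j=1-\lambda_j$. Let $\alpha^j$ be a stationary Gaussian autoregression with mean zero, variance one and coefficient $\rho_j$. Thus $\alpha^j_{t+1}-\rho_j\alpha^j_t$ is independent of the past. Let $\xi$ be standard Gaussian white noise. With all of these independent, consider the process
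$$
\sigma\Big(\xi_t+\sum_{j=0}^J\alpha^j_t\Big).\tag{1}
$$

Encode every arm outside the pair as $x=0$. Choose a basis $e_i(t,x)=h_i(t)+x\,n_i(t)$, $1\le i\le D$, for the functions $h(t)+x\,n(t)$ with $h\in\mathbb R^P$ and $n\in N_r$. Let the coordinates of $Z_t\in\mathbb R^D$ be independent copies of (1), and let $\chi$ be an independent uniform sign. Define
$$
\ell_t(x)=\tfrac12+\tfrac14\mathbf 1\{x=0\}+\chi\Delta x+\langle Z_t,e(t,x)\rangle .
$$

With probability at least $1-T^{-6}$, all copies of $\xi_t$ and $\alpha_t^j$ with $1\le t\le T$ have absolute value at most $4\sqrt{\log T}$. On this event all losses lie in $[0,1]$. By Cauchy–Schwarz, clipping the losses to $[0,1]$ changes the expected regret by $O(1)$. We therefore analyze the unclipped game.

Let $x_t\in\{-1,0,1\}$ encode the player's arm. Let $S$ count the rounds on which it pays friction or has $x_t=0$. Put $\nu_t=\sum_iZ_{t,i}n_i(t)$. Since $\mathbb E[\chi\nu_t]=0$, the expected regret against arm $-\chi$ is at least
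$$
\Delta\sum_t\mathbb E[1+\chi x_t]+\frac{\mathbb ES}{C}+\mathbb E\sum_tx_t\nu_t .\tag{2}
$$

Call a round *regular* if the player's last $m+1$ actions, together with the time, form an edge of a lane. A walk in the clocked graph uses at most $C$ edges outside lanes. Hence at most $C(S+1)$ rounds are irregular. Consecutive regular rounds belong to the same lane.

**The player gains little from the noise.** Fix $n\in N_r$ and $\rho\in(0,1)$. In each lane choose a closed walk of length $P$. From each vertex $q$ of the lane, at time $t$, choose a path that reaches this closed walk and then follows it forever. If its labels are $y_t,y_{t+1},\dots$, set
$$
\psi(q)=\sum_{s\ge0}\rho^s\,n(t+s)\,y_{t+s}.
$$
Since $n\perp W$, the undiscounted partial sums are bounded. Summation by parts gives $|\psi|\le C$, uniformly in $\rho$.

Consider a lane edge $q\to q'$ with label $x$ at time $t$. This edge followed by the chosen path from $q'$ eventually coincides with the chosen path from $q$. Therefore
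$$
x\,n(t)+\rho\psi(q')-\psi(q)=\sum_{s\ge0}\rho^sn(t+s)u_{t+s}
$$
for a move $u$. By the definition of $N_r$, this polynomial in $\rho$ has a zero of order at least $r$ at $\rho=1$. There are finitely many edges, so its absolute value is at most $C(1-\rho)^r$.

Let $q_t$ be the player's vertex before round $t$. Put $\psi(q_t)=0$ if this vertex is undefined or belongs to no lane. Then
$$
x_tn(t)=\psi(q_t)-\rho\psi(q_{t+1})+\mathrm{err}_t ,
$$
where $|\mathrm{err}_t|\le C(1-\rho)^r$ on regular rounds and $|\mathrm{err}_t|\le C$ on all rounds.

Take $\rho=\rho_j$, multiply by a copy of $\alpha^j_t$, and sum over $t$. The terms containing $\psi$ telescope in expectation, because
$$
\mathbb E[\rho_j\psi(q_{t+1})\alpha^j_t]=\mathbb E[\psi(q_{t+1})\alpha^j_{t+1}].
$$
It follows that
$$
\Big|\mathbb E\sum_tx_tn(t)\alpha^j_t\Big|\le C\sqrt{\log T}\,(\lambda^rT+\mathbb ES+1).
$$
The white noise contributes zero in expectation. We sum over the $O(\log T)$ components of $\nu$ and use $\lambda^r=\Delta$ and $\sigma\log^{3/2}T\to0$. This gives
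$$
\Big|\mathbb E\sum_tx_t\nu_t\Big|\le o(1)\,(\Delta T+\mathbb ES).\tag{3}
$$

**The player learns little about $\chi$.** Fix a lane, and let $n\in N_r$ equal $1$ at its mixed times. Put $h(t)=0$ at those times. At any other time the lane has a unique label $y(t)$, and we put $h(t)=y(t)(1-n(t))$. Then $h(t)+x\,n(t)=x$ on every edge of the lane.

On a regular round, let $a_t\in\mathbb R^D$ be the coordinates of this function for the current lane. On an irregular round, let $a_t$ be the coordinates of the constant function with value $x_t$. In both cases $\langle a_t,e(t,x_t)\rangle=x_t$. The sequence $a$ is bounded by $C$ and changes value at most $C(S+1)$ times.

The player's feedback can now be computed from
$$
O_t=Z_t+\chi\Delta a_t
$$
without knowing $\chi$. Hence $a_t$ is a fixed function of $O_1,\dots,O_{t-1}$.

Let $\mathbb P_\pm$ be the law of $O$ given $\chi=\pm1$, and let $\Sigma$ be the $T\times T$ covariance matrix of (1). Multiply each coordinate sequence of $O$ by the inverse of the lower triangular Cholesky factor of $\Sigma$. The result is white noise plus a predictable shift. The chain rule gives
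$$
\mathrm{KL}(\mathbb P_+\Vert\mathbb P_-)=2\Delta^2\sum_{i=1}^D\mathbb E_+\big[a_{\cdot,i}^\top\Sigma^{-1}a_{\cdot,i}\big].\tag{4}
$$

Write $y=|1-\zeta|$. The spectral density of (1) is
$$
F(\zeta)=\sigma^2\Big(1+\sum_j\frac{1-\rho_j^2}{|1-\rho_j\zeta|^2}\Big)\ge\sigma^2\Big(1+\sum_j\frac{\lambda_j}{(\lambda_j+y)^2}\Big).
$$
If $y\ge\lambda$, the last bracket is at least $1+\lambda/(4y^2)\ge\sqrt\lambda/y$. If $\lambda_J\le y\le\lambda$, a term with $\lambda_j\in[y/2,y]$ is at least $1/(8y)$. If $y<\lambda_J$, the last term is at least $T/4$. In every case,
$$
1/F\le8\sigma^{-2}\lambda^{-1/2}(y+1/T).
$$

Let $g$ be one coordinate sequence of $a$, extended by zero, and let $g(\zeta)=\sum_tg_t\zeta^t$. Parseval's identity gives
$$
g^\top\Sigma^{-1}g=\max_{w\in\mathbb R^T}\big(2g^\top w-w^\top\Sigma w\big)\le\int\frac{|g(\zeta)|^2}{F(\zeta)} .
$$
The Fourier series of $|\sin|$ yields
$$
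|1-\zeta|=\frac4\pi\sum_{h\ge1}\frac{|1-\zeta^h|^2}{4h^2-1}.
$$
Since $\sum_t(g_{t+h}-g_t)^2\le C\min\{h(S+1),T\}$, we obtain $\int y\,|g(\zeta)|^2\le C(S+1)\log T$. Also $\int|g(\zeta)|^2\le CT$. Substituting in (4) and using $\mathbb E_+S\le2\mathbb ES$,
$$
\mathrm{KL}(\mathbb P_+\Vert\mathbb P_-)\le C\lambda^{-1/2}\Delta^2(\mathbb ES+1)\log^5T.\tag{5}
$$

**Conclusion.** If $\mathbb ES\ge\Delta T$, then (2) and (3) give regret at least $\Delta T/C$. Otherwise, (5) is at most $CT\Delta^{3-1/(2r)}\log^5T=o(1)$. Pinsker's inequality then gives $|\mathbb E[\chi x_t]|=o(1)$ uniformly in $t$, and (2) and (3) again give regret at least $\Delta T/C$. $\square$

The positive result is a reduction. As in mini-batching, an outer algorithm updates once per batch. Inside a batch, however, the player compares two arms and tries to earn back the cost of the comparison.

For a pair of arms labelled $\pm1$, write $d_t=(\ell_t(+1)-\ell_t(-1))/2$. A *$(\tau,\eta)$-test* plays these arms for $\tau$ rounds and outputs a number $Y$. For all losses, it must satisfy
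$$
\mathbb EY=\sum_td_t,\qquad \eta|Y|\le\tfrac14,\qquad \mathbb E\Big[\sum_tx_td_t+\text{friction paid}+4\eta Y^2\Big]\le C.\tag{6}
$$
The player knows $c$, so it can recover $\ell_t(x_t)$ from its feedback.

**Lemma 1.** *If every pair of arms has a $(\tau,\eta)$-test, then $V_T(c)\le C\,(T/\tau+\tau+\eta^{-1}\log T)$.*

*Proof.* Run mirror descent on the simplex with regularizer $-\eta^{-1}\sum_a\log\pi(a)$, starting from the uniform distribution (Foster et al., 2016; Wei & Luo, 2018). Its standard guarantee is as follows. If $\eta|\pi_j(a)g_j(a)|\le1/2$ for all $j$ and $a$, then every positive distribution $\mu$ satisfies
$$
\sum_j\langle\pi_j-\mu,g_j\rangle\le\frac1\eta\sum_a\log\frac1{k\mu(a)}+\eta\sum_{j,a}\pi_j(a)^2g_j(a)^2 .
$$

In batch $j$, draw $A$ and $B$ independently from $\pi_j$. If $A=B$, play that arm and set $Y=0$. Otherwise run the test with $A$ as $+1$. Set $g_j(a)=2Y\mathbf 1\{a=A\}/\pi_j(A)$.

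Let $L_j$ be the vector of total arm losses in the batch. Given $\pi_j$, we have $\mathbb Eg_j(a)=L_j(a)-\langle\pi_j,L_j\rangle$. The player's expected loss is $\langle\pi_j,L_j\rangle+\mathbb E[\sum_tx_td_t+\text{friction}]$, and the batch contributes $4\eta Y^2$ to the last term of the guarantee.

Take $\mu$ to be the best arm, mixed with the uniform distribution with weight $1/T$, and apply (6). A final incomplete batch costs at most $2\tau$. $\square$

Our tests sample the arms using a *lane process*. Fix a lane and a large constant multiple $L$ of $P$. At every time divisible by $L$, choose an independent uniform vertex among the lane's vertices at that time. Join consecutive choices by independent uniformly chosen walks of length $L$, which we call *frames*. Such walks exist for large $L$, because every vertex lies on a closed walk of length $P$.

The label sequence is free, its law is $L$-periodic, and labels more than $2L$ apart are independent. At a mixed time both labels have probability at least $1/C$. If $p_t$ is the law of the label at such a time, then
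$$
\tilde d_t=\frac{x_t\,\ell_t(x_t)}{2p_t(x_t)}
$$
is a bounded unbiased estimate of $d_t$. Starting to play any free sequence costs at most $m$ in friction.

Say that a move $u$, shifted by a multiple of $P$ to nonnegative times, has *order $r$* if the following hold for some integer $p\ge1$:

1. $\sum_tu_t\zeta^t=(1-\zeta^p)^r\,v(\zeta)$ for a polynomial $v$ with $v(1)\ne0$.
2. Every integer congruent modulo $p$ to a point in the support of $u$ is a mixed time of its lane.

**Theorem 2.** *If every pair of arms has a move of order $r\ge1$, then $V_T(c)\le C\,T^{(4r-1)/(6r-1)}\log T$.*

*Proof.* For each large integer $b$ we construct a test with $\tau=b^{2r}$ and $\eta=b/(C\tau^2)$. Lemma 1 with $b=\lceil T^{1/(6r-1)}\rceil$ then proves the theorem.

Use the lane of the given move. Take $L$ divisible by $p$ and large enough that the move fits in the first frame. Separating exponents modulo $p$ shows that $u$ and $v$ are supported on the same residue classes.

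Number the rounds $0,\dots,\tau-1$, and set $d_t=0$ outside this range. Define
$$
[F]=\frac1\tau\int F(\zeta)\Big|\sum_td_t\zeta^t\Big|^2 .
$$
Then $[1]\le1$ and $\sum_sd_sd_{s+h}=\tau[\operatorname{Re}\zeta^h]$. Write $z=\zeta^p$ and $\delta=1-z$, and let
$$
F_1=\frac1{(1+b|1-\zeta|)^2},\qquad F_2=\frac{|v(\zeta)|^2\,b^2|\delta|^2}{(1+b|\delta|)^4}.
$$

We describe three routines. Each concatenates a bounded number of pieces of free sequences, so it pays at most $C$ in friction.

**Estimation.** Let $h=2pb+1$. Place $p$ consecutive windows of length $h$ at a uniformly random position $s$, wrapping cyclically around the batch. In each window play an independent copy of the lane process, started at its time $0$. On the remaining rounds play one uniformly random arm. Since $s$ is uniform, $\mathbb Ex_t$ is a known number $\mu_1$ that does not depend on $t$.

Define
$$
B(z)=\frac1b\sum_{0\le n<b}z^n,\qquad Q(\zeta)=\frac1p\sum_{0\le i<p}\zeta^{ih},\qquad \phi(\zeta)=\frac{v(\zeta)}{v(1)}B(z)Q(\zeta).
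$$
The polynomial $\phi$ has $O(b)$ coefficients $\phi_t$, each of size $O(1/b)$. By condition 2, they are supported on mixed times of the respective windows. So we may compute
$$
Y_0=\tau\sum_t\phi_t\,\tilde d_{(s+t)\bmod\tau}.
$$
We have $|Y_0|\le C\tau$. Since $\phi(1)=1$, we also have $\mathbb EY_0=\sum_td_t$.

Given $s$, the variance of $Y_0$ is at most $C\tau^2/b$. The windows wrap with probability at most $Cb/\tau\le C/b$. Applying Parseval's identity to the conditional means at the other positions gives
$$
\mathbb EY_0^2\le C\tau^2/b+\tau^2[\,|\phi|^2\,].
$$

To bound $\phi$, note that $|B|\le3/(1+b|\delta|)$ and $|Q|\le1$. The $p$-th root of unity $\omega$ nearest to $\zeta$ satisfies $|\zeta-\omega|\le|\delta|$. If $\omega=1$, this gives $|\phi|^2\le CF_1$. If $\omega\ne1$, then $Q(\omega)=0$ because $h\equiv1\pmod p$. In that case $|Q(\zeta)|\le\min\{1,Cb|\delta|\}$, which gives $|\phi|^2\le CF_2$. Hence
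$$
\mathbb EY_0^2\le C\tau^2\big(1/b+[F_1]+[F_2]\big).\tag{7}
$$

**A paid detour.** Choose a uniform time $s$ and play a uniform sign $x$ there. Keep $x$ with probability $1-\ell_s(x)$, and otherwise change to $-x$. The resulting arm has mean $-2d_s$. Hold it for the next $H$ rounds, where $\Pr(H\ge j)=\rho^j$ and $\rho=b/(b+1)$. On all other rounds play one independent uniform arm. Then
$$
\mathbb E\sum_tx_td_t=-\frac2\tau\sum_s\sum_{j\ge1}\rho^jd_sd_{s+j}=\Big[1-\frac{2b+1}{|1+b(1-\zeta)|^2}\Big]\le1-b[F_1].\tag{8}
$$

**Free moves.** Play the lane process throughout the batch, with a uniform offset in $\{0,\dots,L-1\}$. Its mean label is a known constant $\mu_2$. We now tilt this process.

Two frames $x^+$ and $x^-$ with common endpoints satisfy $x^+-x^-=u$. They have the same probability $\gamma>0$. In the frame starting at round $s$, after drawing the endpoints, multiply the conditional probabilities of $x^\pm$ by $1\mp g_s$, where $|g_s|\le1/2$ is specified below. If one of these two frames is drawn, divide its estimates $\tilde d_t$ by the same factor.

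Let
$$
\kappa(z)=\sum_{n\ge0}\kappa_nz^n=(1+b^2\delta)^{-(r-1)}(1+b\delta)^{-2}.
$$
Its coefficients are nonnegative and sum to one. With $\tilde d_t=0$ for $t<0$, set
$$
g_s=\varepsilon\sum_{n\ge0}\kappa_n\sum_tv_t\,\tilde d_{s-2L-pn+t}.
$$
Condition 2 makes these estimates available, and a small constant $\varepsilon>0$ ensures $|g_s|\le1/2$.

The value $g_s$ uses only rounds before $s-L$, so it is independent of the endpoints of its frame. Consequently the estimates remain unbiased, and the tilt changes the mean labels of the frame by $-\gamma\,\mathbb E[g_s]\,u$. Averaging over the offset gives
$$
\mathbb E\sum_tx_td_t=\mu_2\sum_td_t-\frac{\gamma\varepsilon\tau}{L}\Big[\,|v|^2\operatorname{Re}\big(z^{2L/p}\delta^r\kappa(z)\big)\Big].
$$

We bound the real part from below. Since $\tau=b^{2r}$,
$$
\tau z^{2L/p}\delta^r\kappa(z)=z^{2L/p}\Big(\frac{b^2\delta}{1+b^2\delta}\Big)^{r-1}\frac{b^2\delta}{(1+b\delta)^2}.
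$$
Because $\operatorname{Re}\delta\ge0$, we have $|1+a\delta|\ge\max\{1,a|\delta|\}$ for every $a>0$. The first two factors therefore have modulus at most one. They differ from $1$ by at most $C|\delta|$ and $C/(b^2|\delta|)$, respectively. The third has modulus at most $\min\{b^2|\delta|,1/|\delta|\}$. So replacing the first two factors by $1$ changes the product by at most $C$. Finally,
$$
\operatorname{Re}\frac{\delta}{(1+b\delta)^2}=\frac{(1+b^2|\delta|^2)\operatorname{Re}\delta+2b|\delta|^2}{|1+b\delta|^4}\ge\frac{2b|\delta|^2}{(1+b|\delta|)^4}.
$$
We conclude that
$$
\mathbb E\sum_tx_td_t\le\mu_2\sum_td_t+C-\frac bC[F_2].\tag{9}
$$

**The test.** Add two more routines, each playing a single random arm throughout the batch, with means $-\mu_1$ and $-\mu_2$. Choose one of the five routines uniformly. Output $Y=5Y_0$ after the estimation routine and $Y=0$ otherwise.

The terms containing $\mu_1$ and $\mu_2$ cancel. By (8) and (9),
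$$
\mathbb E\sum_tx_td_t\le C-\frac bC\big([F_1]+[F_2]\big).
$$
Together with (7), this proves (6) when $\eta$ is a small enough constant times $b/\tau^2$. $\square$

## 3. Applying the Results

We now construct frictions for which the two theorems match. Fix $r\ge1$, and define Prouhet's sign pattern $\theta\in\{\pm1\}^{2^r}$ by
$$
\sum_i\theta_iz^i=\prod_{j=0}^{r-1}\big(1-z^{2^j}\big).
$$
This polynomial has a zero of order exactly $r$ at $z=1$. Thus $\theta$ is orthogonal to every polynomial of degree less than $r$.

Let $M=2^{r+2}$. Call a bi-infinite sequence *legal* if it is a shift of a sequence of the following form:

* The even positions $x_0,x_2,x_4,\dots$ carry consecutive *blocks*, each equal to $\theta$ or $-\theta$. The signs of the blocks are arbitrary.
* The odd positions $x_1,x_3,x_5,\dots$ carry a periodic *marker*, consisting of $M/2$ plus signs followed by $M/2$ minus signs.

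Both patterns extend in the same way to negative positions. Set $m=4M$. For each pair of arms, fix an identification with $\pm1$. Let $c_r$ be $0$ on constant windows and on windows of a legal sequence over any pair, and let it be $1$ on all other windows.

**Corollary 1** (Infinitely many exponents). *For every $r\ge1$ and $k\ge2$, the friction $c_r$ has memory $2^{r+4}$ and satisfies*
$$
\frac{T^{(4r-1)/(6r-1)}}{C\log^3T}\ \le\ V_T(c_r)\ \le\ C\,T^{(4r-1)/(6r-1)}\log T .
$$

*Proof.* Fix a pair of arms. We first identify its lanes.

Blocks are made of pairs $\pm(1,-1)$, so the block subsequence never has three equal signs in a row. The marker does. A legal word of length $m$ therefore determines which parity carries the marker. It also determines the marker's phase, and hence the block boundaries.

Consecutive legal windows overlap in $m$ symbols, so they agree on this alignment. A legal window and a constant window cannot overlap in $m$ symbols. Each block fits inside a window. It follows that every bi-infinite free sequence is constant or legal.

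The lanes are thus the two constant sequences and one lane for each alignment. Constant lanes have no mixed times. In the other lanes, the mixed times are exactly the parity class that carries the blocks. Also, $P$ is even.

For the lower bound, let $n(t)=(-1)^t$. Blocks and marker periods sum to zero, and $n$ is orthogonal to constants, so $n\perp W$. Every move is a linear combination of complete blocks, and $n$ is constant on the positions of a block. The orthogonality property of $\theta$ gives $n\in N_r$. In every lane, either $n$ or $-n$ equals $1$ at all mixed times. Theorem 1 applies.

For the upper bound, flipping the block that starts at time $0$ gives the move
$$
2\prod_{j=0}^{r-1}\big(1-\zeta^{2^{j+1}}\big)=(1-\zeta^2)^r\,v(\zeta),\qquad v(1)\ne0 .
$$
All even times are mixed in its lane. The move therefore has order $r$ with $p=2$, and Theorem 2 applies. $\square$

Theorem 1 also extends the known exponent for switching costs to a larger family of frictions.

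**Corollary 2** (Rigid frictions). *Suppose that, for some pair of arms, every strongly connected component of $G$ that contains an edge is a single cycle. Then $V_T(c)=T^{2/3-o(1)}$.*

*Proof.* No lane has a mixed time, so the choice $n=0$ shows that the pair is $r$-masked for every $r$. Apply Theorem 1 for each $r$. The upper bound $O(T^{2/3})$ is Corollary 1 of Arora et al. (2012). $\square$

## 4. Extensions

The same methods determine which frictions leave the exponent at $1/2$. Call a pair of arms *transparent* if some $w\in W$ with nonzero mean is supported on the mixed times of a single lane. The space $W$ is spanned by the profiles of the simple cycles of the clocked graph, so transparency can be decided by finite linear algebra.

For example, suppose that $G$ has an aperiodic strongly connected component that uses both labels. It gives a lane in which every time is mixed, and we can take $w\equiv1$.

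**Theorem 3.** *Let $c$ be any friction on $k\ge2$ arms.*

1. *If every pair of arms is transparent, then $\sqrt T/C\le V_T(c)\le C\sqrt{T\log T}$.*
2. *Otherwise, $V_T(c)\ge T^{3/5}/(C\log^3T)$.*

*The exponent $3/5$ in the second case cannot be increased.*

*Proof.* We begin with the second case. Close the two walks of a move with a common return path. Both resulting closed walks are orthogonal to every $n\in W^\perp$, so the move is too. Thus $N_1=W^\perp$.

Fix a lane. By linear duality, some $n\in W^\perp$ equals $1$ on its mixed times if and only if every $w\in W$ supported on those times has mean zero. A pair that is not transparent is therefore $1$-masked, and Theorem 1 applies. The friction $c_1$ shows that $3/5$ is attained.

In the first case, the lower bound is the ordinary bandit lower bound (Auer et al., 2002), since friction adds loss and reveals nothing about $\ell_t$. For the upper bound we construct a test with $\eta=1/(C\tau)$ and apply Lemma 1 with $\tau=\lceil\sqrt{T/\log T}\,\rceil$.

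Let $K$ be the convex hull of the profiles. Each element of $K$ is the mean of a random periodic free sequence. The set $K$ is shift-invariant and contains all constants in $[-1,1]$. The average of the $P$ shifts of any profile is such a constant. Hence $0$ is a convex combination of profiles in which any given profile has positive weight. It follows that $K$ contains a neighborhood of $0$ in $W$.

Normalize the vector $w$ in the definition of transparency to have mean one. Draw $i$ uniformly from $\{0,\dots,L-1\}$, and put
$$
R=\sum_tw(t+i)\,d_t .
$$

The first routine plays the lane process with offset $i$ and computes $Y_0=\sum_tw(t+i)\tilde d_t$. It satisfies
$$
\mathbb EY_0=\sum_td_t,\qquad |Y_0|\le C\tau,\qquad \mathbb EY_0^2\le C\tau+\mathbb ER^2 .
$$
Its mean label is a constant $\mu$. The second routine plays a single random arm with mean $-\mu$.

The third routine chooses a uniform time $s$ and plays one uniform arm before it. At time $s$ it plays a fresh uniform sign $x$ and records $x\ell_s(x)$, which has mean $d_s$. Afterwards it plays a random periodic free sequence whose mean at time $t$ is
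$$
-\varepsilon\,x\ell_s(x)\,w(s+i)\,w(t+i).
$$
For a small constant $\varepsilon>0$, this function of $t$ belongs to $K$. The routine satisfies
$$
\mathbb E\sum_tx_td_t=-\frac\varepsilon\tau\,\mathbb E\sum_{s<t}w(s+i)d_s\,w(t+i)d_t\le C-\frac{\varepsilon}{2\tau}\mathbb ER^2 .
$$

Each routine pays at most $C$ in friction. Choose one of the three uniformly, and output $3Y_0$ after the first and $0$ otherwise. Then (6) holds when $\eta$ is a small enough constant times $1/\tau$. $\square$

## 5. Discussion

A fixed cost on the last few actions can give the two-armed bandit infinitely many different minimax exponents. For each of the frictions $c_r$, the mini-batching guarantee is loose by a polynomial factor. Our algorithm closes this gap by varying its action within a batch, and by using the predictable part of the losses to pay for the variance of its estimates.

We determined all frictions with exponent $1/2$ and showed that the next possible exponent is $3/5$. We have not shown that the numbers $(4r-1)/(6r-1)$ are the only exponents in $[3/5,2/3)$, because the hypotheses of Theorems 1 and 2 are not known to cover all frictions. Our bounds also leave logarithmic gaps, and we have not optimized their dependence on the memory. Finding the exponent of every friction remains open.
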